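# Tuning-Free Screening with the Graphical Lasso: Saturation and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $n$ observations the Lasso keeps at most $n$ variables, so one can screen by sending its penalty to zero. Vats asked whether this is also possible with the graphical Lasso. The answer depends on what that estimator does when its penalty is below the noise level, which we determine for $p\gg n$. For sparse, well-conditioned Gaussian models, the graphical Lasso is consistent in normalized trace norm exactly down to the penalty $\sqrt{2\log(p/n)/n}$. For homogeneous models, such as stationary ones, we find its limit at every smaller penalty. At the end of the path, the rescaled estimator converges to the solution of $2\Phi^2-\zeta\Phi=\Theta^*$, where $\Theta^*$ is the precision matrix and $\zeta$ is a scalar. Half of the true edges can then leave the path and return with the wrong sign. We also show that the graphical Lasso can select every edge from one observation, whereas random penalty weights cap the number of edges at $O(np\log^3p)$ for all data sets and all penalties at once. For homogeneous attractive models, this gives tuning-free screening with a vanishing false negative rate.

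**Index Terms:** Screening, graphical Lasso, interpolation, phase transition, random penalties.

## I. Introduction

Suppose the rows of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,\Sigma)$, with $p>n$. The precision matrix $\Theta^*=\Sigma^{-1}$ is sparse, and its non-zero off-diagonal entries form an edge set $E^*$. With $S=X^TX/n$, the graphical Lasso (gLasso) [2]–[4] is

$$\widehat\Theta(\lambda)=\arg\min_{\Theta\succ0}\ \big\{\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\|\Theta\|_w\big\}. \tag{1}$$

The usual penalty is $\|\Theta\|_w=\sum_{i\ne j}|\Theta_{ij}|$. Weighted and grouped versions are defined in Section II.

Screening asks for a small set of pairs that contains $E^*$, or nearly all of it. For linear regression, Vats [1] proposed Multiple Grouping (MuG), which randomizes the penalty, runs each fit until it can select nothing more, and intersects the supports. No penalty level has to be chosen. The analysis has two ingredients. The first is *saturation*: at most $n$ variables or groups are ever selected [1, Lemma 1], [5]. The second is the assumption that a selected variable stays selected as the penalty decreases [1, (A4)]. Whether the gLasso also allows tuning-free screening is left open in [1, Sec. VI].

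In this paper, we examine both ingredients for the gLasso. This requires a description of the part of its path on which it overfits.

### A. Main Contributions

**Saturation:** With unit weights, the gLasso can select all $\binom p2$ edges when $n=1$, for every grouping. One draw of random weights restores saturation, at $O(np\log^3p)$ edges, for every $X$ and every $\lambda$. This is optimal up to the logarithms (Theorem 1).

**A Sharp Threshold:** For bounded-degree, well-conditioned models and $\lambda\to0$, the usual gLasso is consistent in normalized trace norm if and only if $\lambda\ge(1-o(1))\sqrt{2\log(p/n)/n}$ (Theorem 2).

**The Square-Root Law:** Our main result gives the limit of the estimator at every penalty below this threshold, for homogeneous models (Theorem 3). Overfitting changes the matrix being estimated. At the end of the path, that matrix is proportional to $\zeta I+(\zeta^2I+8\Theta^*)^{1/2}$.

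**Tuning-Free Screening:** If the partial correlations of such a model are non-negative, the end of the path retains almost all true edges. Without this sign condition, the analogue of [1, (A4)] can fail on half of the true edges (Corollaries 1 and 2).

### B. Related Work

The standard analyses of the gLasso [6], [7] take $\lambda$ larger than the entrywise error of $S$. In that range, consistency in our averaged sense follows from a routine argument. As $\lambda\to0$ with $n<p$, the estimator is known to diverge [8], and the selected graphs have been studied numerically [9]. We know of no earlier sharp threshold, limit below the threshold, or saturation bound for the gLasso with $p\gg n$.

The closest result concerns regression. Wang, Donhauser and Yang [10] show that, for isotropic Gaussian designs, the zero-penalty limit of the Lasso remains consistent, with squared error of order $1/\log(p/n)$. Theorem 3 shows that the gLasso behaves differently.

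Other estimators of $\Theta^*$ need little or no tuning, including node-wise square-root regression [11] and sign-constrained maximum likelihood [12]. We do not improve on their sample complexity. Like [12], we use a loss that averages over the spectrum.

Random penalty weights come from the randomized Lasso [13]. Theorem 1 uses Maurey's sampling argument and the link between Grothendieck's inequality and sign matrices [14]. Approximating a thresholded Gram matrix by its linear Hermite component is an idea from [15]–[17]. We prove a version for dependent columns and thresholds of order $\sqrt{\log n}$.

### C. Paper Organization

- Section II defines the penalties.
- Section III presents the saturation theorem and the screening algorithm.
- Section IV presents the threshold and the limit below it.
- Section V derives the consequences for screening.
- Sections VI and VII discuss open problems and summarize.

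## II. Overview of Random Penalties

Let $\mathcal G$ partition the pairs $i<j$ into groups of size at most $m$, and give each group a weight $w_G\in[1/2,1]$. The penalty in (1) is

$$\|\Theta\|_w=2\sum_{G\in\mathcal G}w_G\sqrt{|G|}\,\|\Theta_G\|_2 .$$

For $m=1$ this equals $\sum_{i\ne j}w_{ij}|\Theta_{ij}|$.

**Choosing the weights:** *Unit weights* means $w_G=1$. *Random weights* means $w_G=\max\{1/2,\omega_G\}$, where the $\omega_G$ are independent and

$$P(\omega_G\le x)=x^q\quad(0\le x\le1),\qquad q=3\log_2p .$$

**Optimality conditions:** We assume throughout that $X$ has no zero column. For small $\epsilon>0$, the trace and penalty terms in (1) then sum to at least $\operatorname{tr}(W\Theta)$, where $W=(1-\epsilon)S+\epsilon\operatorname{diag}S\succ0$. Hence the minimizer exists, is unique, and is continuous in $(X,\lambda)$. It satisfies

$$\widehat\Theta^{-1}=S+\lambda Z,\qquad Z_{ii}=0,\qquad \|Z_G\|_2/\sqrt{|G|}\le w_G, \tag{2}$$

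with $Z_G=w_G\sqrt{|G|}\,\widehat\Theta_G/\|\widehat\Theta_G\|_2$ whenever $\widehat\Theta_G\ne0$. These conditions characterize it.

**The end of the path:** By the Tarski–Seidenberg theorem, each entry of $\widehat\Theta(\lambda)$ is semialgebraic in $\lambda$. Its sign is therefore constant for all small $\lambda>0$. We call this its sign at $0+$, and write $\widehat E(0+)$ for the corresponding edge set.

**Notation:** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write w.h.p. for "with probability tending to one".

## III. Saturation and Tuning-Free Screening

The Lasso saturates because its loss depends on only $n$ linear forms. The loss in (1) is strictly convex in all entries, so that argument is unavailable.

**Theorem 1 (Saturation).** *Let $1\le n<p$.*

*(a) Use unit weights and let $S=\mathbf 1\mathbf 1^T$. For every grouping and every $\lambda\in(0,1)$, all $\binom p2$ edges are selected. For each such $\lambda$, this persists on an open set of matrices $X$.*

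*(b) Fix a grouping and use random weights. With probability at least $1-1/p$, simultaneously for all $X\in\mathbb R^{n\times p}$ and all $\lambda>0$, at most $Cmnp\log^3p$ groups are selected. Here $C$ is an absolute constant.*

*(c) For $m=1$, any weights and almost every $X$, we have $|\widehat E(0+)|\ge np/2$.*

*Proof:* See Appendix A.

By (a), intersecting over groupings need not discard anything. Part (b) suggests randomizing the weights instead.

> **Algorithm 1: Tuning-Free Edge Screening**
> - For $i=1,\dots,K$, draw random weights with $m=1$ and compute $\widehat E^i(0+)$.
> - Return $\overline E=\bigcap_i\widehat E^i(0+)$.

Theorem 1 bounds $|\overline E|$ with no assumption on the distribution of the data. We now ask which edges are kept.

## IV. High-Dimensional Limits

Let $n\to\infty$ with $d$, $\kappa$ and $c_0>0$ fixed. We use the following conditions.

- **(B1)** $\Sigma_{ii}=1$, the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, and each row of $\Theta^*$ has at most $d$ non-zero entries.
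- **(B2)** $n^{1+c_0}\le p\le n^{1/c_0}$.
- **(B3)** $m=1$, and the weights are i.i.d. in $[1/2,1]$ and independent of $X$. Their law may depend on $p$.
- **(B4)** The model is *homogeneous*: every power of $\Theta^*$ has a constant diagonal.

Let $g\sim\mathcal N(0,1)$ and let $w$ be an independent weight. Define $t$ and the critical penalty $\lambda_c$ by

$$P(|g|>tw)=n/p,\qquad \lambda_c=t/\sqrt n .$$

For unit weights, $\lambda_c\sim\sqrt{2\log(p/n)/n}$. In both theorems below, $\lambda$ is a deterministic sequence.

**Theorem 2 (Sharp Threshold).** *Assume (B1)–(B3) and $\lambda\to0$. Then $p^{-1}\|\widehat\Theta(\lambda)-\Theta^*\|_*\to0$ in probability if and only if $\liminf\lambda/\lambda_c\ge1$.*

*Proof:* See Appendix C.

For a function $f$ of the eigenvalue $\sigma$ of $\Sigma$, write $\langle f\rangle=p^{-1}\operatorname{tr}f(\Sigma)$. For $0<\alpha<1$, let $r_\alpha$ be the unique solution of the convex problem

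$$\max_{r:\ \operatorname{spec}\Sigma\to(-1,1)}\ \langle\log(1-r^2)\rangle\quad\text{subject to}\quad\sqrt{1-\alpha^2+\langle\sigma r^2\rangle^2}\le\sqrt2\,\langle\sigma r\rangle . \tag{3}$$

Put $\Phi_\alpha=\alpha\,\Theta^*\big(I-r_\alpha(\Sigma)^2\big)^{-1}$. Also put

$$\Phi_0=f_\zeta(\Theta^*),\qquad f_\zeta(x)=\tfrac14\Big(\zeta+\sqrt{\zeta^2+8x}\Big),\qquad \zeta=p^{-1}\operatorname{tr}f_\zeta(\Theta^*)^{-1}. \tag{4}$$

The last equation has one positive solution $\zeta$, since its right side decreases in $\zeta$.

**Theorem 3 (Square-Root Law).** *Assume (B1)–(B4). For every sequence $\alpha=\alpha_n\in(0,1)$,*

$$p^{-1}\big\|\alpha\,\widehat\Theta(\alpha\lambda_c)-\Phi_\alpha\big\|_*\to0\quad\text{in probability.}$$

*Moreover, $\|\Phi_\alpha-\Phi_0\|=O(\alpha)$. Thus, if $\alpha\to0$ at any rate, the limit is the matrix $\Phi_0$, which satisfies*

$$2\Phi_0^2-\zeta\Phi_0=\Theta^* .$$

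*Proof:* See Appendix D.

*Remark 1 (Assumptions):* Condition (B3) covers both the usual gLasso and Algorithm 1. Condition (B4) holds whenever the symmetries of the model act transitively on the variables, as for stationary models on cycles, tori and Cayley graphs. No irrepresentability condition is needed.

*Remark 2 (The bias):* If $\Sigma=I$, then $\Phi_\alpha=I$, so the estimator is simply inflated by $1/\alpha$. For any other $\Sigma$, the matrix $\Phi_0$ is not a multiple of $\Theta^*$, because $f_\zeta(x)/x$ is strictly decreasing. No rescaling removes the bias.

*Remark 3 (Idea of the proof):* Below $\lambda_c$, it pays to add many tiny false edges. We construct a near-optimal solution in which these edges together act like a matrix of rank $O(n)$, and push $n$ eigenvalues almost to zero. The constraint $\Theta\succ0$ then limits further overfitting. The remaining entries adjust to this constraint, which produces (3).

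## V. Consequences for Screening

For symmetric $\Delta$, we have $\sum_{\{i,j\}\in E^*}|\Delta_{ij}|\le d\|\Delta\|_*$, because a sign matrix supported on $E^*$ has operator norm at most $d$. Theorems 2 and 3 therefore give entrywise convergence on all but $o(p)$ true edges.

Theorem 3 also governs the signs at $0+$. To see this, choose $\alpha_n\to0$ so small that the signs at $\alpha_n\lambda_c$ and at $0+$ agree with probability at least $1-1/n$.

**Corollary 1 (Attractive Models).** *Assume (B1), (B2) and (B4). Suppose $E^*\ne\emptyset$ and $\Theta^*_{ij}\le-\theta_{\min}$ on $E^*$, for a fixed $\theta_{\min}>0$. For fixed $K$, Algorithm 1 satisfies $|\overline E|\le Cnp\log^3p$ w.h.p., and $|E^*\setminus\overline E|/|E^*|\to0$ in probability.*

*Proof:* The matrix $N=\kappa I-\Theta^*$ has non-negative entries and norm below $\kappa$. For $|x|<\kappa$, we have $f_\zeta(\kappa-x)=f_\zeta(\kappa)-\sum_{k\ge1}b_kx^k$, where every $b_k>0$ and $b_1=(\zeta^2+8\kappa)^{-1/2}$. Also $\zeta^2\le2$, because $f_\zeta\ge\zeta/2$. Hence $(\Phi_0)_{ij}\le-\theta_{\min}/\sqrt{2+8\kappa}$ on $E^*$, and each run misses $o(p)$ true edges.

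By (B4), every node has an edge, so $|E^*|\ge p/2$. The size bound is Theorem 1(b). ∎

**Corollary 2 (Sign Reversal).** *Assume (B2) and (B3). There is a diagonally dominant model of degree four, satisfying (B1) and (B4), in which w.h.p. at least a fraction $1/2-o(1)$ of the true edges have the correct sign at $\lambda_c$ and the opposite sign at $0+$. Each of these edges is absent at some $\lambda<\lambda_c$.*

*Proof:* Let $A_1$ and $A_2$ be the adjacency matrices for distances one and two on the $p$-cycle. Take

$$\Theta^*=c\,(I-\epsilon A_1+\epsilon^2A_2/9),$$

where $c=1+O(\epsilon^2)$ makes $\Sigma_{ii}=1$. Then $\zeta=1+O(\epsilon)$. Since $f_1'(1)=1/3$ and $f_1''(1)=-4/27$, Taylor's formula gives, uniformly in $p$,

$$(\Phi_0)_{i,i+2}=\epsilon^2\big(\tfrac1{27}-\tfrac2{27}\big)+O(\epsilon^3).$$

For a small fixed $\epsilon$ this is negative, while $\Theta^*_{i,i+2}>0$. Now apply Theorem 2 at $\lambda_c$, Theorem 3 at $0+$, and continuity of the path. ∎

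## VI. Extensions and Future Research

**Sure Screening:** Corollary 1 gives a vanishing false negative rate. We have not proved the stronger property $P(E^*\subseteq\overline E)\to1$.

**Inhomogeneous Models:** Theorems 1 and 2 do not use (B4). Without it, the limit below $\lambda_c$ remains open.

**Edge Counts and Rates:** We do not know whether unit weights give $O(np)$ edges under (B1). We have also not derived rates in Theorem 3. By analogy with [10], we expect them to be logarithmic.

## VII. Summary

We studied the graphical Lasso at the small penalties that tuning-free screening requires. It need not saturate, but random weights make it saturate on every data set. It stops being consistent at a sharp threshold, and for homogeneous models its path ends at a shifted square root of the precision matrix. This limit preserves the edges of attractive models and can reverse the signs of edges in others.

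## Appendix A: Proof of Theorem 1

**Part (a).** Take $Z=I-\mathbf 1\mathbf 1^T$. The inverse of $S+\lambda Z=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$ has equal, negative off-diagonal entries. It therefore satisfies the optimality conditions for every grouping. Continuity gives the open set.

**Part (b).** We cover all possible matrices $Z$ in (2) by a small net. We then show that no point of the net can be nearly feasible and nearly tight on many groups.

*Step 1: the dual matrices.* By (2), $|Z_{ij}|\le\sqrt m$ and $Z\succeq-S/\lambda$. Let $D\succeq0$ be diagonal with trace one. Then $D^{1/2}ZD^{1/2}$ has trace zero, Frobenius norm at most $\sqrt m$, and at most $n$ negative eigenvalues. Its trace norm is twice the absolute sum of those eigenvalues, so it is at most $2\sqrt{mn}$.

We use Grothendieck's factorization theorem [18]. If $A$ is symmetric and $a^TAb\le1$ for all $a,b\in\{\pm1\}^p$, then $A=D^{1/2}A'D^{1/2}$ for some such $D$ and some $A'$ with $\|A'\|\le2$. Consequently $\operatorname{tr}(AZ)\le\rho:=4\sqrt{mn}$. Symmetrization extends this to non-symmetric $A$. By convex separation,

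$$Z\in\rho\cdot\operatorname{conv}\{ab^T:a,b\in\{\pm1\}^p\}.$$

*Step 2: the net.* Let $\epsilon=1/(8q)$ and $N=\lceil2\rho^2\epsilon^{-2}\log(4p^2)\rceil=O(mn\log^3p)$. Sample $N$ terms from the convex combination. By Hoeffding's inequality, their average $Z'$ is entrywise within $\epsilon$ of $Z$ with positive probability. There are at most $4^{pN}$ such averages, and this collection does not depend on $X$, $\lambda$ or the weights.

*Step 3: one point of the net.* Fix $Z'$ and put $z_G=\|Z'_G\|_2/\sqrt{|G|}$. Call $G$ *violated* if $\omega_G<z_G-\epsilon$. Call it *tight* if $\omega_G>1/2$ and $|\omega_G-z_G|\le\epsilon$. If $G$ can be tight, then $z_G+\epsilon>1/2$, and so

$$\frac{P(\omega_G<z_G-\epsilon)}{P(\omega_G\le z_G+\epsilon)}\ge(1-4\epsilon)^q\ge\frac12 .$$

Thus $P(G\text{ tight})\le P(G\text{ violated})$. If $L$ counts the tight groups, independence gives

$$\mathbb E\big[2^L\,1\{\text{no group is violated}\}\big]=\prod_G\big(1-P(G\text{ violated})+P(G\text{ tight})\big)\le1 .$$

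*Step 4: conclusion.* By Markov's inequality and a union bound, with probability at least $1-1/(2p)$, every net point with no violated group has $L\le2pN+\log_2(2p)$. With probability at least $1-1/(2p)$, all $\omega_G$ exceed $1/2$, so that $w_G=\omega_G$.

On these events, take any $X$ and $\lambda$, and a net point within $\epsilon$ of their matrix $Z$. By (2), no group is violated and every selected group is tight. This proves (b).

**Part (c).** Suppose node $j$ has degree below $n$ at $0+$, and let $T$ consist of $j$ and its neighbors. For almost every $X$, the matrix $S_{TT}$ is invertible. The rows in $T$ of $(S+\lambda Z)\widehat\Theta e_j=e_j$ give $\widehat\Theta_{Tj}\to S_{TT}^{-1}e_j$. A row $l\notin T$ then gives $X_l^TX_TS_{TT}^{-1}e_j=0$, which holds only on a null set. There are finitely many choices of $(j,T,l)$, so almost surely every degree is at least $n$. ∎

## Appendix B: Three Lemmas

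Assume (B1)–(B3). Write $X=\Xi\Sigma^{1/2}$, where $\Xi$ has independent standard Gaussian entries. Put $\eta=(\log n)^{-3/4}$. Then $t\asymp\sqrt{\log n}$ and $t\eta\to0$. A quantity is *negligible* if it decays faster than every power of $n$. We use four facts.

**(F1)** If $Q$ is deterministic with $\|Q\|=O(1)$, then $\|\Xi Q\Xi^T-(\operatorname{tr}Q)I_n\|=O(\sqrt{np})$ w.h.p. This follows from the Hanson–Wright inequality [19] and a net of the sphere. In particular, $\|\Xi\|^2=O(p)$.

**(F2)** Independent positive semidefinite matrices $Q_j$ of dimension at most $p$ satisfy [20]

$$\mathbb E\Big\|\sum_j Q_j\Big\|\le2\Big\|\sum_j\mathbb EQ_j\Big\|+C\log p\cdot\mathbb E\max_j\|Q_j\| .$$

**(F3)** Let $f$ be bounded and Lipschitz on $[1/\kappa,\kappa]$, with constants $O(1)$. By Jackson's theorem, $f(\Sigma)$ is within $O(\eta)$ in operator norm of a polynomial in $\Theta^*$ of degree $\lceil1/\eta\rceil$. This polynomial has at most $d^{\lceil1/\eta\rceil}=n^{o(1)}$ non-zero entries per row.

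**(F4)** Let $\pi(\tau)=P(|g|>\tau w)$. For each fixed $\delta\in(0,1)$ there is $c>0$ such that

$$p\,\pi\big((1+\delta)t\big)\le n^{1-c},\qquad p\,\pi\big(t/(1+\delta)\big)\ge n^{1+c}.$$

This follows by conditioning on $w$ and using $P(|g|>x+y)\le e^{-xy}P(|g|>x)$ for $x,y\ge0$.

For deterministic $p\times p$ matrices $A$ and $B$, define

$$Y=\Xi A,\qquad U=\Xi B,\qquad M=Y^TU+U^TY,\qquad\Gamma=\mathbb EM/n=A^TB+B^TA .$$

Call the pair $(A,B)$ *local* if two conditions hold:

- Both matrices have norm $O(1)$ and $n^{o(1)}$ non-zero entries in each row and column.
- The numbers $a=\|Ae_i\|^2$, $b=\|Be_i\|^2$ and $\rho=(A^TB)_{ii}$ do not depend on $i$, and $2(ab+\rho^2)=1$.

For a local pair, join $i\ne j$ when $(Y_i,U_i)$ and $(Y_j,U_j)$ involve a common column of $\Xi$. The degrees of this dependency graph are below some $D=n^{o(1)}$. A pair $i,j$ is *far* if its distance in this graph is at least three. All other pairs, including $i=j$, are *near*. Put $h_{ij}=M_{ij}/\sqrt n$.

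**Lemma 1 (Linearization).** *Let $(A,B)$ be local, $\tau\asymp\sqrt{\log n}$ and $\pi=\pi(\tau)$. Let $\psi(h,w)$ be odd in $h$, with $|\psi|\le1\{|h|>\tau w\}$, and put $\nu=\mathbb E[g\psi(g,w)]$. Let $H_{ij}=\psi(h_{ij},w_{ij})$ on far pairs and $H_{ij}=0$ on near pairs. Then $|\nu|\le n^{o(1)}\pi$ and, w.h.p.,*

$$\|H-\nu M/\sqrt n\|\le n^{o(1)}\big(1+\sqrt{p\pi}+p\pi n^{-3/4}\big).$$

*Proof:* By Markov's inequality, it suffices to bound the expectation. All variables below have polynomially bounded moments and $\pi\ge n^{-O(1)}$, so events of negligible probability can be ignored. Truncation at $|g|=\log n$ gives the bound on $\nu$.

Put $k(h,w)=\psi(h,w)-\nu h$. Let $N_{ij}=k(h_{ij},w_{ij})$ on far pairs and $N_{ij}=0$ otherwise. The near entries of $\nu M/\sqrt n$ contribute at most $n^{o(1)}\pi\sqrt n\le n^{o(1)}\sqrt{p\pi}$ to the norm. It remains to bound $\mathbb E\|N\|$.

*Decoupling.* Mark each node independently with probability $1/(2D)$. Keep the marked nodes that have no marked neighbor, and split them into sets $I$ and $J$ by fair coins. Node $i$ is kept with probability $\chi_i\ge1/(4D)$. For a far pair, $P(i\in I,j\in J)=\chi_i\chi_j/4$. Averaging the block $N_{IJ}$ over this randomness therefore gives $\operatorname{diag}(\chi)N\operatorname{diag}(\chi)/4$, and so

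$$\mathbb E\|N\|\le64D^2\max_{I,J}\mathbb E\|N_{IJ}\| .$$

Fix $I$ and $J$. The pairs $(Y_i,U_i)$, $i\in I\cup J$, are i.i.d. Filling the near positions of $N_{IJ}$ with $k(h_{ij},w_{ij})$ changes its expected norm by at most $n^{o(1)}$. Let $k_j$, $j\in J$, be the columns of the filled block.

*Conditional second moments.* Condition on $(Y_i,U_i)_{i\in I}$. The $k_j$ are then independent, and $(h_{ij})_{i\in I}$ is centered Gaussian with covariances

$$\big[b\,Y_i^TY_{i'}+a\,U_i^TU_{i'}+\rho\,(Y_i^TU_{i'}+U_i^TY_{i'})\big]/n .$$

By Bernstein's inequality, outside a negligible event, these are within $\epsilon_n=n^{-1/2}\log n$ of $1\{i=i'\}$.

If $s=1+O(\epsilon_n)$, the densities of $sg$ and $g$ have ratio $1+O(\epsilon_n\log^2n)$ on $[-\log n,\log n]$, and both have negligible mass outside. This density comparison gives $\mathbb Ek(sg,w)^2\le n^{o(1)}\pi$.

Let $\hat k_\ell(s)$ be the coefficients of $x\mapsto\mathbb E_wk(sx,w)$ in the orthonormal Hermite basis. They vanish for even $\ell$, and $\sum_\ell\hat k_\ell(s)^2=O(1)$. The same comparison gives

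$$|\hat k_1(s)|=\big|s^{-1}\mathbb E[sg\,\psi(sg,w)]-\nu s\big|\le n^{o(1)}\pi\epsilon_n,$$

and $|\hat k_\ell(s)|\le n^{o(1)}\pi$ for each fixed $\ell\ge3$.

By Mehler's formula, an off-diagonal entry of $\mathbb Ek_jk_j^T$ equals $\sum_\ell\varrho^\ell\hat k_\ell(s)\hat k_\ell(s')$, where $\varrho=O(\epsilon_n)$ and $s,s'=1+O(\epsilon_n)$. The terms beyond a large fixed index sum to at most $\pi^2n^{-3/2}$. Each earlier term is at most $n^{o(1)}\pi^2n^{-3/2}$ in absolute value. Summing along rows,

$$\|\mathbb Ek_jk_j^T\|\le n^{o(1)}\big(\pi+p\pi^2n^{-3/2}\big).$$

*Column norms.* Condition instead on $(Y_j,U_j)$. Outside a negligible event, the number of $i\in I$ with $|h_{ij}|>\tau w_{ij}$ is binomial with mean at most $2p\pi$. Chernoff's bound and the bound on $\nu$ give $\mathbb E\max_j\|k_j\|^2\le n^{o(1)}(1+p\pi)$.

Apply (F2) to $\sum_jk_jk_j^T$, conditionally on the variables in $I$. Taking expectations and a square root completes the proof. ∎

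**Lemma 2 (Certificates).** *Let $(A,B)$ be within $O(\eta)$ of a local pair in operator norm, and fix $\delta\in(0,1)$. The following hold w.h.p.*

*(i) For all $\Phi\succeq0$,*
$$\operatorname{tr}(M\Phi)/n+(1+2\delta)\lambda_c\|\Phi\|_w\ge\operatorname{tr}(\Gamma\Phi)-o(1)\operatorname{tr}\Phi .$$

*(ii) There is a symmetric $T$ with $\|T-M/p\|=O(\eta)$ and $\lambda_c\|T\|_w\le(1+2\delta)p$.*

*(iii) $\|M\|=O(p)$, $\|M/n\|_*=O(p)$ and $\|M\|_F^2=(1+o(1))np^2$. For any given deterministic $Q$ with $\|Q\|=O(1)$, we have $\operatorname{tr}(MQ)/n=\operatorname{tr}(\Gamma Q)+o(p)$.*

*Proof:* Part (iii) follows from (F1), the bound $\operatorname{rank}M\le2n$, and the identity

$$\|M\|_F^2=2\operatorname{tr}(YY^TUU^T)+2\operatorname{tr}\big((UY^T)^2\big).$$

Let $\tilde M$, $\tilde\Gamma$ and $h_{ij}$ refer to the local pair.

(i) Apply Lemma 1 with $\tau=(1+\delta)t$ and $\psi=(h/\log n)\,1\{\tau w<|h|\le\log n\}$. By (F4), the matrix $\Delta_1=n^{-1/2}(\log n)H$ satisfies

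$$\|\Delta_1\|\le n^{o(1)}\big(p\pi/n+\sqrt{p\pi/n}+n^{-1/2}\big)=o(1).$$

On far pairs, $\tilde\Gamma_{ij}=0$ and w.h.p. $|h_{ij}|\le\log n$. Hence $|\tilde M_{ij}/n-(\Delta_1)_{ij}|\le(1+\delta)\lambda_cw_{ij}$ on these pairs.

Each entry of $(M/n-\Gamma)-(\tilde M/n-\tilde\Gamma)$ averages $n$ independent centered variables of subexponential norm $O(\eta)$. By Bernstein's inequality, all these entries are $o(\lambda_c)$ w.h.p.

Let $\Delta_2$ equal $M/n-\Gamma$ on near pairs and zero elsewhere. Bernstein's inequality also gives $\|\Delta_2\|\le n^{-1/2+o(1)}$. The matrix $M/n-\Gamma-\Delta_1-\Delta_2$ has zero diagonal, and its entries are at most $(1+2\delta)\lambda_cw_{ij}$ in absolute value. This gives (i).

(ii) Apply Lemma 1 with $\tau=t/(1+\delta)$ and $\psi=\operatorname{sign}(h)\,1\{|h|>\tau w\}$. Here

$$\nu\ge\tau\,\mathbb E\big[w1\{|g|>\tau w\}\big]\ge\tau\pi/2 .$$

Set $T=\sqrt n\,H/(\nu p)$. By (F4), $\|T-\tilde M/p\|\le n^{o(1)}\big(\sqrt{n/(p\pi)}+n^{-1/4}\big)=o(\eta)$. Also $\|M-\tilde M\|=O(\eta p)$.

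By the density comparison, $\mathbb E\|H\|_w\le(1+o(1))p^2\nu/\tau$. Each summand of $\|H\|_w$ lies in $[0,1]$, has mean at most $2\pi$, and is independent of all but $n^{o(1)}p$ others. The variance is therefore at most $n^{o(1)}p^3\pi=o(p^4\pi^2)$. By Chebyshev's inequality, $\lambda_c\|T\|_w\le(1+o(1))pt/\tau$ w.h.p. ∎

**Lemma 3 (Matching Bounds).** *Let $J$ be positively homogeneous, and let $\widehat\Phi$ minimize $J(\Phi)-\log\det\Phi$. Then $J(\widehat\Phi)=p$. Suppose further that $W\succ0$, $0<\epsilon\le1/2$, and*

$$J(\Phi)\ge(1-\epsilon)\operatorname{tr}(W\Phi)\ \text{ for all }\Phi\succeq0,\qquad\min(J-\log\det)\le(1+\epsilon)p+\log\det W .$$

*Then $\|\widehat\Phi-W^{-1}\|_*\le5\sqrt\epsilon\,\|W^{-1}\|\,p$.*

*Proof:* Optimizing over multiples of $\widehat\Phi$ gives $J(\widehat\Phi)=p$. The eigenvalues $x_i$ of $W^{1/2}\widehat\Phi W^{1/2}$ thus satisfy $\sum x_i\le(1+2\epsilon)p$ and $-\sum\log x_i\le\epsilon p$. Since $(\sqrt x-1)^2\le x-1-\log x$, we get $\sum(\sqrt{x_i}-1)^2\le3\epsilon p$. Also $\sum(\sqrt{x_i}+1)^2\le6p$. By Cauchy–Schwarz, $\sum|x_i-1|\le5\sqrt\epsilon\,p$. ∎

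## Appendix C: Proof of Theorem 2

Take $A=B=(\Sigma/2)^{1/2}$, so that $M/n=S$ and $\Gamma=\Sigma$. To obtain a nearby local pair, apply (F3) and rescale the columns to have squared norm $1/2$. Let $J(\Theta)=\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_w$.

*Sufficiency.* Suppose $\liminf\lambda/\lambda_c\ge1$. Lemma 2(i) and $S\succeq0$ give $J(\Theta)\ge(1-4\delta)\operatorname{tr}(\Sigma\Theta)$ for all $\Theta\succeq0$, w.h.p. Lemma 2(iii) and $\lambda\|\Theta^*\|_w=o(p)$ give $J(\Theta^*)=p+o(p)$. Apply Lemma 3 with $W=\Sigma$, and let $\delta\downarrow0$.

*Necessity.* Suppose $\lambda\le(1-c)\lambda_c$ along a subsequence, with $0<c<1$. Take $\delta=c/4$ and $\Theta'=\Theta^*-sT$, where $s>0$ is a constant so small that $s\|T\|\le1/(2\kappa)$ w.h.p.

Lemma 2 gives $\|T\|_*=o(p)$, so $\log\det\Theta'=\log\det\Theta^*+o(p)$. It also gives $\operatorname{tr}(ST)=p+o(p)$. Therefore

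$$J(\Theta')\le p-sp+s(1-c)(1+2\delta)p+o(p)\le p-scp/2+o(p).$$

The optimal value is $p-\log\det\widehat\Theta$. Comparing it with the value at $\Theta'$, and then using concavity of $\log\det$,

$$scp/2-o(p)\le\log\det\widehat\Theta-\log\det\Theta^*\le\operatorname{tr}\big(\Sigma(\widehat\Theta-\Theta^*)\big)\le\kappa\|\widehat\Theta-\Theta^*\|_* .$$

So the estimator is not consistent. ∎

## Appendix D: Proof of Theorem 3

All constants below are independent of $\alpha$. The matrix $\widehat\Phi=\alpha\widehat\Theta(\alpha\lambda_c)$ minimizes $J-\log\det$, where

$$J(\Phi)=\operatorname{tr}(S\Phi)/\alpha+\lambda_c\|\Phi\|_w .$$

**Step 1: the spectral problem.** The objective in (3) is strictly concave and tends to $-\infty$ at the boundary. The constraint is convex. Since $\langle\sigma\rangle=1$, it holds strictly for constants $r$ close to one, and it fails at the unconstrained maximizer $r=0$. So there is a unique solution $r$, the constraint is active, and its multiplier is positive.

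Put $c_1=\langle\sigma r\rangle>0$ and $c_2=\langle\sigma r^2\rangle$. The optimality conditions say that, for some $\beta>0$,

$$1+c_2^2-2c_1^2=\alpha^2,\qquad\frac r{\sigma(1-r^2)}=\beta(c_1-c_2r). \tag{5}$$

The second equation forces $r>0$, and hence $c_1>c_2>0$. Write it as $1/\sigma=F(r)$, where $F(r)=\beta(c_1/r-c_2)(1-r^2)$. The function $F$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. This extends $r$ to an increasing function on $[1/\kappa,\kappa]$.

Both $rF(r)$ and $F(r)/(1-r)$ are decreasing. Thus $r/\sigma$ decreases and $\sigma(1-r)$ increases with $\sigma$. It follows that $\log r$ and $\log(1-r)$ are 1-Lipschitz functions of $\log\sigma$.

Define

$$y=\frac{\sqrt\sigma(1+r)}2,\qquad u=\frac{\sqrt\sigma(1-r)}\alpha,\qquad v=\sqrt\sigma\,r,\qquad\phi=\frac1{2yu},\qquad\mu=\alpha^2\beta .$$

Then $\Phi_\alpha=\phi(\Sigma)$. Expanding the averages shows that (5) is equivalent to

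$$2\big(\langle y^2\rangle\langle u^2\rangle+\langle yu\rangle^2\big)=1, \tag{6}$$

$$\phi v=\mu\big(\langle uv\rangle y+\langle yv\rangle u\big). \tag{7}$$

We have $y\asymp1$, and each of $u$ and $v$ varies by a bounded factor on $[1/\kappa,\kappa]$. Hence (6) gives $u\asymp1$ and $\phi\asymp1$, and (7) gives $\mu\asymp1$. The functions $y$, $u$ and $\phi$ have Lipschitz constants $O(1)$.

**Step 2: the lower bound.** Take $A=y(\Sigma)$ and $B=u(\Sigma)$, so that $\Gamma=\Phi_\alpha^{-1}$. By (B4), the polynomial approximations from (F3) have $a$, $b$ and $\rho$ independent of $i$. By (6), multiplying one of them by a scalar $1+O(\eta)$ gives a local pair. Thus Lemma 2 applies. We work on its event, for a small fixed $\delta$.

Let $V=\Xi v(\Sigma)$. Since $Y=(X+V)/2$ and $U=(X-V)/\alpha$,

$$M=\frac{X^TX-V^TV}\alpha,\qquad\frac S\alpha=R+\frac Mn,\qquad R:=\frac{V^TV}{n\alpha}\succeq0 . \tag{8}$$

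Put $W=\Gamma+R$. Add $\operatorname{tr}(R\Phi)$ to both sides of Lemma 2(i). Since $\operatorname{tr}(S\Phi)\ge0$ and $\|W^{-1}\|=O(1)$, for large $n$ we obtain

$$J(\Phi)\ge(1-2\delta)\operatorname{tr}(W\Phi)\quad\text{for all }\Phi\succeq0 . \tag{9}$$

**Step 3: a positive definite candidate.** Let $\tilde\Phi$ be the sparse approximation of $\Phi_\alpha$ from (F3). With $T$ from Lemma 2(ii), set

$$\Psi=\tilde\Phi-\mu T,\qquad\text{so that}\quad\|\Psi-(\Phi_\alpha-\mu M/p)\|=O(\eta).$$

Let $\Pi$ be the orthogonal projection onto the $n$-dimensional row space of $V$, and let $P=I-\Pi$. We first show that $\Psi$ almost vanishes on the range of $\Pi$.

Put $\bar v=v/\langle v^2\rangle^{1/2}\asymp1$ and $\bar V=\Xi\bar v(\Sigma)/\sqrt p$. By (F1), $\bar V\bar V^T=I+o(1)$. By (F1) and (7), in operator norm,

$$\frac\mu pM\bar V^T=\mu\big(\langle u\bar v\rangle y+\langle y\bar v\rangle u\big)(\Sigma)\,\frac{\Xi^T}{\sqrt p}+O\big(\sqrt{n/p}\big)=\Phi_\alpha\bar V^T+o(\eta).$$

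Hence $\|\Psi\Pi\|=O(\eta)$. It follows that

$$\Psi-P\Psi P=\Pi\Psi+P\Psi\Pi\quad\text{has norm }O(\eta)\text{ and rank at most }2n. \tag{10}$$

By (8), $M$ has at most $n$ positive eigenvalues. So $\Phi_\alpha-\mu M/p$ has at most $n$ eigenvalues below $\min\phi$. By Weyl's inequality, $P\Psi P$ has at most $n$ eigenvalues below $\frac12\min\phi$. It already has $n$ zero eigenvalues on the range of $\Pi$. Its eigenvalues on the range of $P$ are therefore of order one and positive.

Our candidate is

$$\Phi'=P\Psi P+Q\succ0,\qquad Q=p^{-1}\Pi(I+R)^{-1}.$$

Here $Q$ is symmetric, because $R$ and $\Pi$ have the same range.

**Step 4: the upper bound.** The matrix $P\Psi P+\Pi$ has spectrum bounded away from $0$ and $\infty$. It is within $O(n+\eta p)=o(p)$ of $\Phi_\alpha$ in trace norm. Since $n\log p=o(p)$,

$$-\log\det\Phi'=\log\det\Gamma+\log\det(I+R)+o(p)\le\log\det W+o(p).$$

The last step uses $\log\det(I+\Gamma^{-1/2}R\Gamma^{-1/2})\ge\log\det(I+R)-O(n)$, which holds because $R$ has rank $n$ and $\|\Gamma\|=O(1)$.

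Next we bound $J(\Phi')$. Since $RP=0$, equation (8) and Lemma 2(iii) give

$$\frac{\operatorname{tr}(SP\Psi P)}\alpha=\frac{\operatorname{tr}(M\Phi_\alpha)}n-\frac{\mu\|M\|_F^2}{np}+O(\eta p)=(1-\mu)p+o(p).$$

We have $\|\tilde\Phi\|_w\le n^{o(1)}p$ and $\|\cdot\|_w\le p\|\cdot\|_F$. Lemma 2(ii) and (10) then give

$$\lambda_c\|P\Psi P\|_w\le o(p)+\mu(1+2\delta)p+O(t\eta p).$$

Finally, $\operatorname{tr}(RQ)\le n/p$, $\operatorname{tr}Q\le n/p$ and $\|Q\|_F\le\sqrt n/p$, so $J(Q)=O(t)$. Adding these bounds,

$$J(\Phi')-\log\det\Phi'\le\big(1+2\mu\delta+o(1)\big)p+\log\det W . \tag{11}$$

By (9), (11) and Lemma 3, $\|\widehat\Phi-W^{-1}\|_*=O(\sqrt\delta\,p)$. The matrix $\Phi_\alpha-W^{-1}$ has rank at most $n$ and norm $O(1)$, so its trace norm is $o(p)$. Letting $\delta\downarrow0$ proves the first claim.

**Step 5: the end of the path.** Since $u\asymp1$, we have $1-r=O(\alpha)$. Thus $y$ and $v$ equal $\sqrt\sigma+O(\alpha)$, and $u=1/(2\sqrt\sigma\phi)+O(\alpha)$. With $z=\langle1/\phi\rangle$, equations (6) and (7) become

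$$\Big\langle\frac1{\sigma\phi^2}\Big\rangle+z^2=2+O(\alpha),\qquad2\phi^2=\mu\Big(z\phi+\frac1\sigma\Big)+O(\alpha).$$

Divide the second equation by $\phi^2$ and average. Comparison with the first gives $\mu=1+O(\alpha)$. Solving the quadratic then gives $\phi=f_z(1/\sigma)+O(\alpha)$, and hence

$$z-\big\langle1/f_z(1/\sigma)\big\rangle=O(\alpha).$$

The left side has derivative at least one in $z$, and by (4) it vanishes at $\zeta$. Therefore $z=\zeta+O(\alpha)$ and $\|\Phi_\alpha-\Phi_0\|=O(\alpha)$. ∎

## References

[1] D. Vats, "High-dimensional screening using multiple grouping of variables," *IEEE Trans. Signal Process.*, vol. 62, 2014. arXiv:1208.2043.

[2] M. Yuan and Y. Lin, "Model selection and estimation in the Gaussian graphical model," *Biometrika*, vol. 94, 2007.

[3] O. Banerjee, L. El Ghaoui, and A. d'Aspremont, "Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data," *J. Mach. Learn. Res.*, vol. 9, 2008.

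[4] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, 2008.

[5] M. Osborne, B. Presnell, and B. Turlach, "On the LASSO and its dual," *J. Comput. Graph. Statist.*, vol. 9, 2000.

[6] A. Rothman, P. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, 2008.

[7] P. Ravikumar, M. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Statist.*, vol. 5, 2011.

[8] B. Rolfs and B. Rajaratnam, "A note on the lack of symmetry in the graphical lasso," arXiv:1111.2667.

[9] D. I. Bernstein and H. Outlaw, "Maximum likelihood thresholds of Gaussian graphical models and graphical lasso," arXiv:2312.03145.

[10] G. Wang, K. Donhauser, and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," in *Proc. AISTATS*, 2022.

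[11] H. Liu and L. Wang, "TIGER: A tuning-insensitive approach for optimally estimating Gaussian graphical models," *Electron. J. Statist.*, vol. 11, 2017.

[12] J. Soloff, A. Guntuboyina, and M. Jordan, "Covariance estimation with nonnegative partial correlations," arXiv:2007.15252.

[13] N. Meinshausen and P. Bühlmann, "Stability selection," *J. Roy. Statist. Soc. B*, vol. 72, 2010.

[14] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *Proc. COLT*, 2005.

[15] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, vol. 2, 2013.

[16] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," *J. Mach. Learn. Res.*, vol. 17, 2016.

[17] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probab. Theory Related Fields*, vol. 173, 2019.

[18] J. Tropp, "Column subset selection, matrix factorization, and eigenvalue optimization," in *Proc. SODA*, 2009.

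[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[20] J. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.
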